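# Web Caching with Equal Caches or Equal Latency Bounds: The Memory Threshold Is 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pages of different sizes must be stored in caches in a metric space so that every user finds the requested page within a prescribed latency. Meyerson, Munagala and Plotkin approximated the latencies within a constant factor by doubling the memory of every cache. We determine how much extra memory is needed in two cases: equal caches with arbitrary latency bounds, which is their model, and arbitrary caches with a common latency bound. In both cases the threshold is 3/2. For every fixed $\varepsilon>0$, memory blowup $3/2+\varepsilon$ allows a constant latency factor, depending on $\varepsilon$, in polynomial time. With any fixed blowup below 3/2, a latency factor of $n^{1-\gamma}$ is NP-hard to achieve for every $\gamma>0$.

## 1 Introduction

A caching service promises its users that pages will arrive within a given delay. To keep this promise it must fit copies of the pages into nearby caches of limited memory. When pages have different sizes, deciding whether this is possible is NP-hard, so an efficient algorithm has to give up some latency, some memory, or both. We ask how much memory it must give up to keep latency under control.

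We use the Maximum-Latency problem of Meyerson, Munagala and Plotkin [14]. Requests are known in advance, pages may be replicated, and a cache may serve any number of users. Their algorithm, which extends to pages of different sizes, exceeds the latency bounds by a factor of 6 and the memory by a factor of 2. The factor 2 comes from assignment rounding, as in makespan scheduling. There, Lenstra, Shmoys and Tardos [13] left a well-known gap between an algorithm with ratio 2 and hardness below 3/2. Caching offers a freedom that scheduling lacks, since a page may be stored somewhat farther away than requested. We determine what this freedom is worth in two cases.

First, we study the **Equal-Memory** problem, in which all caches have the same memory and the latency bounds are arbitrary. This includes the model of [14]. For every fixed $\varepsilon>0$, we obtain memory blowup $3/2+\varepsilon$ and latency factor $O(\varepsilon^{-4})$ in polynomial time (Theorem 1).

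Second, we study the **Equal-Latency** problem, in which the memories are arbitrary and all users have the same latency bound. This is the problem of minimizing the largest latency. We obtain blowup $3/2+\varepsilon$ and latency factor $O(\varepsilon^{-2})$ (Theorem 2).

Third, we show that 3/2 cannot be lowered in either problem. Let $n$ be the number of caches plus users. With any fixed blowup below 3/2, a latency factor of $n^{1-\gamma}$ is NP-hard to achieve for every $\gamma>0$ (Theorem 3). A factor of $O(n)$ is possible with any fixed blowup above 1. Thus, unless P = NP, the best latency factor falls from nearly linear to constant as the blowup passes 3/2.

Finally, we explain why the two cases are treated separately. If both memories and latency bounds vary, a constant latency factor with blowup below 2 would beat ratio 2 for a two-valued case of scheduling on unrelated machines (Theorem 4). We do not determine the threshold in that setting, or the behavior at blowup exactly 3/2.

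### 1.1 Previous Work

For pages of equal size, a constant factor for maximum latency is possible without extra memory; see Khuller, Saha and Sarpatwar [12]. Most other work on placement concerns average latency [1, 8, 9]. For unequal sizes, Baev, Rajaraman and Swamy [1] obtain a constant factor while exceeding each cache by the size of the largest page, which may again double the memory.

Facility location with unsplittable demands is also related. For uniform hard capacities, Bateni and Hajiaghayi [3] approximate the total cost within $O(\log n)$ with blowup $1+\varepsilon$. Behsaz, Salavatipour and Svitkina [4] obtain constant factors with blowups 3/2 and 4/3 when further facilities of uniform capacity can be bought. These results do not bound the latency of each user.

With exact latencies, both of our problems contain restricted assignment scheduling. For that problem, Svensson [18] estimates the optimum within a factor below 2, and Jansen and Rohwedder [11] obtain ratio $11/6+\varepsilon$ in quasi-polynomial time. We know of no earlier polynomial-time algorithm for either of our problems with constant latency factor and fixed blowup below 2. The 3/2 hardness of [13] directly rules out only latency factors below 3.

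We borrow the rounding of Shmoys and Tardos [17] and the filtering of Plesník [16]. Our greedy packing rule is in the style of Hochbaum and Shmoys [10]. Grouping facilities so that a small capacity increase absorbs rounding errors is familiar from capacitated clustering [5, 6]. The pattern of variables and clauses in our reduction follows Ebenlendr, Krčál and Sgall [7]. The new ingredients are two decompositions of the caches, and a reduction that survives long moves.

### 1.2 Organization of the Paper

Section 2 defines the problem and states two standard tools. Section 3 treats Equal-Memory, using a hierarchy in which rounding errors are rare. Section 4 treats Equal-Latency, using groups of caches that pass their errors to nearby sponsors. Section 5 proves the lower bound. Extensions and open problems follow, and proofs of standard facts are in the appendices.

## 2 The Maximum-Latency Problem

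Caches and users lie in a metric $d$. Cache $i$ has memory $c_i>0$, and each page has a positive size. User $u$ requests one page and has a latency bound $L_u\ge0$. Distances and latency bounds are integers. A placement stores a set of pages in each cache, and the *load* of a cache is their total size.

An instance is *feasible* if some placement has loads at most $c_i$ and gives every user $u$ a copy of its page within distance $L_u$. An *$(\alpha,\beta)$-algorithm* runs in polynomial time and, on every feasible instance, finds a placement with latencies at most $\alpha L_u$ and loads at most $\beta c_i$. For Equal-Latency, trying every distance as the common bound turns it into an $\alpha$-approximation for the largest latency with blowup $\beta$.

**Lemma 1.** *For either problem, an $(\alpha,\beta)$-algorithm for instances with one user per page gives an $(\alpha+2,\beta)$-algorithm for all instances.*

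*Proof.* See Appendix A. ∎

We therefore work with *items*, each consisting of a page and its only user. Item $j$ has size $s_j$ and latency bound $L_j$. Its *ball* $B_j$ is the set of caches within distance $L_j$. We fix a feasible assignment OPT for the analysis.

**Lemma 2** ([17]). *Let $x$ be a fractional assignment of items to bins. In polynomial time we can find an integral assignment, using only pairs with $x_{jb}>0$, with the following properties for every bin $b$.*

1. *For every $\sigma$, bin $b$ receives at most $\lceil\sum_{j:s_j\ge\sigma}x_{jb}\rceil$ items of size at least $\sigma$.*
2. *After a largest item is removed from $b$, the same bounds hold without the ceiling, and the remaining items have total size at most $\sum_j s_jx_{jb}$.*

*Proof.* See Appendix A. ∎

Throughout, $1/\varepsilon$ is a fixed integer, at least 2.

## 3 The Equal-Memory Problem

Scale the sizes so that every cache has memory 1. An item is *big* if its size exceeds 1/2, and *small* otherwise. A small item can be added to any cache of load close to 1, so for small items we only need to control volume. Big items must be counted exactly. Our task is to round them without moving much volume between regions, at all distance scales at once.

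### 3.1 Algorithm

Let $K=3/\varepsilon^2$. Define $r_0=0$ and $r_t=(10K)^{t-1}$ for $t\ge1$.

We build a tree whose nodes are sets of caches. The leaves, at level $-1$, are the single caches. To form level $t$, join two nodes of level $t-1$ by an edge if they contain caches at distance at most $r_t$. Treat each connected component of this graph as follows.

- If it has fewer than $K$ vertices, give all of them one parent.
- Otherwise, choose a maximal set of centers that are pairwise more than $2K$ hops apart. Assign each vertex to a nearest center, and create one parent per center.

The *level* of item $j$ is the least $t$ with $r_t\ge2L_j$. We continue until there is a single node and all item levels have been reached, which takes polynomially many levels. Let $N(j)$ be the set of nodes at the level of $j$ that meet $B_j$.

A node is *wide* if it has at least $K$ children. It is *heavy* if it contains at least $K$ caches, and *light* otherwise. A *cell* is a light node with no light proper ancestor. The cells partition the caches.

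An item is *local* if $N(j)$ contains a light node, and *global* otherwise. By Lemma 3(b) below, the ball of a local item lies within one cell. Let $\ell(Q)$ be the total size of the local items of cell $Q$.

**Step 1: local items.** For each cell $Q$, try every subset $S\subseteq Q$, with load limit 1/2 on $S$ and 1 on $Q\setminus S$. Try every assignment of the local items larger than $\varepsilon$ to caches in their balls. Test by linear programming whether the other local items can be added fractionally, within their balls, so that all limits hold.

Keep a successful trial with the largest $S$, and call this set $S_Q$. Round its fractional items by Lemma 2. A cell has fewer than $K/\varepsilon$ local items larger than $\varepsilon$, so the number of trials per cell is constant.

**Step 2: the linear program.** Use a variable $x_{jQ}\ge0$ for each global item $j$ and each cell $Q$ below a node of $N(j)$. Solve

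$$
\begin{aligned}
\textstyle\sum_Q x_{jQ}&=1 &&\text{for all global } j,\\
\textstyle\sum_{j\text{ big}}x_{jQ}&\le |S_Q| &&\text{for all } Q,\\
\textstyle\ell(Q)+\sum_j s_jx_{jQ}&\le |Q| &&\text{for all } Q.
\end{aligned}
$$

**Step 3: big global items.** An item has class $k$ if its size lies in $((k-1)\varepsilon,k\varepsilon]$. Build the following network.

- For each class, take a copy of the tree, truncated at the cells and directed downward.
- Give each heavy node in each copy an additional incoming *entry arc*, with a new tail.
- Give each big global item $j$ a supply of one unit, and join it to the tails of the entry arcs of $N(j)$ in its class.
- Join all copies of a cell $Q$ to one vertex, and join that vertex to the sink by an arc of capacity $|S_Q|$.

The solution $x$ defines a flow in this network. By flow integrality, we can round the value on every arc to its floor or ceiling and still have a flow. A path decomposition sends each big global item to a cell. Place the items sent to $Q$ in distinct caches of $S_Q$.

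**Step 4: small global items.** Assign each small global item $j$ fractionally to the nodes $v\in N(j)$, with weights $\sum_{Q\subseteq v}x_{jQ}$. Round by Lemma 2, so that each item is attached to one node. Visit the heavy nodes from the bottom up. Place the items attached to $v$ one at a time, each in a least loaded cache of $v$.

### 3.2 Analysis

The tree has two useful features. An item has a choice of nodes only when those nodes are wide, and wide nodes are rare.

**Lemma 3.**

*(a) Every cache in a node of $N(j)$ is within distance $(160K^2+1)L_j$ of $j$.*

*(b) If $|N(j)|\ge2$, every node of $N(j)$ is wide, and hence heavy.*

*(c) The subtree of a node $v$ contains at most $2|v|/K$ wide nodes.*

*Proof.* (a) We claim that a node at level $t\ge0$ has diameter at most $8Kr_t$. This is clear for $t=0$. Any two children of a node are within $4K$ hops. By induction, its diameter is at most
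$$4Kr_t+(4K+1)\,8Kr_{t-1}\le8Kr_t.$$
If $j$ has level $t$, then $r_t\le20KL_j$. Each node of $N(j)$ contains a cache within $L_j$ of $j$, and (a) follows.

(b) Let $j$ have level $t$. The nodes of level $t-1$ that meet $B_j$ are pairwise adjacent, so they lie in one component. If they have different parents, this component has at least $K$ vertices. Each of its centers is assigned all vertices within $K$ hops of it, and there are at least $K$ such vertices.

(c) The sum of (number of children $-\,1$) over the internal nodes of the subtree is $|v|-1$. Each wide node contributes at least $K-1\ge K/2$. ∎

**Lemma 4.** *Steps 1 and 2 succeed. After Step 3, every load is at most $3/2+\varepsilon$.*

*Proof.* Consider the caches of $Q$ in which OPT stores a big global item. Each holds only one such item, and has local load below 1/2. This set of caches therefore gives a successful trial in Step 1. Hence OPT sends at most $|S_Q|$ big global items to $Q$. The local volume that OPT puts in $Q$ is $\ell(Q)$, so OPT satisfies the linear program.

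After Step 1, loads are at most $1/2+\varepsilon$ on $S_Q$ and at most $1+\varepsilon$ elsewhere. Step 3 adds at most one item, of size at most 1, to each cache of $S_Q$. ∎

We next show that rounding adds little volume to any heavy node.

**Lemma 5.** *Let $v$ be heavy. The items placed in $v$ in Steps 1 and 3, together with the small items attached to nodes in its subtree, have total size at most $(1+3\varepsilon)|v|$.*

*Proof.* Fix a class $k$, and let $n_k$ be the fractional number of big items of this class that $x$ sends to cells in $v$. Then $n_k$ is the flow entering $v$ from its parent, if any, plus the flows on the entry arcs in its subtree.

At a node $w$ that is not wide, every item that can enter has $N(j)=\{w\}$. The entry flow at $w$ is therefore an integer, and rounding does not change it. By Lemma 3(c) and $|v|\ge K$, rounding increases $n_k$ by at most
$$1+2|v|/K\le3|v|/K=\varepsilon^2|v|.$$
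There are at most $1/\varepsilon$ classes, and $\sum_k n_k\le|v|$. Thus the big global items placed in $v$ have total size at most
$$\sum_k k\varepsilon\,(n_k+\varepsilon^2|v|)\le\sum_{j\text{ big}}\sum_{Q\subseteq v}s_jx_{jQ}+2\varepsilon|v|.$$

In Step 4, rounding changes nothing at a node that is not wide, and adds at most 1/2 at a wide node. The small items attached in the subtree therefore have total size at most
$$\sum_{j\text{ small}}\sum_{Q\subseteq v}s_jx_{jQ}+|v|/K.$$
Add these two bounds and the local volume, and apply the last constraint of the linear program to each cell in $v$. ∎

**Theorem 1.** *For every fixed $\varepsilon>0$, Equal-Memory has an $(O(\varepsilon^{-4}),\,3/2+\varepsilon)$-algorithm.*

*Proof.* While Step 4 visits $v$, the caches of $v$ hold only items counted in Lemma 5. A least loaded cache has load at most $1+3\varepsilon$, so its load after receiving a small item is at most $3/2+3\varepsilon$. Lemma 4 covers the caches that receive nothing in Step 4. Local items stay in their balls, and Lemma 3(a) bounds the latency of global items. Apply Lemma 1 and rescale $\varepsilon$. ∎

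## 4 The Equal-Latency Problem

Now every item has latency bound $L$, and memories are arbitrary. An item may be big for one cache and small for another, so the previous algorithm does not apply. We divide the caches into groups of bounded diameter. A group with a sufficiently large cache absorbs its own rounding error. Any other group passes its error, in the form of small items, to a nearby sponsor.

### 4.1 Algorithm

Round every memory up to a power of $1+\varepsilon$, and write $c_i$ for the rounded value. Let $K=4/\varepsilon^2$. Let $E_j$ be the set of caches $i\in B_j$ with $c_i\ge s_j$. Two caches are adjacent if their distance is at most $2L$.

**Step 1: blocks and groups.** Insert the caches into an initially empty graph, in order of nonincreasing memory. Whenever a component reaches $K$ or more caches, remove it from the graph and call it a *block*. The components left at the end are also blocks.

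Item $j$ is *shared* if $E_j$ meets at least two blocks. Lemma 7 shows that $E_j$ then meets a block of at least $K$ caches, all with memory at least $s_j$. For each block $G$ met by a shared item, take a largest shared item meeting $G$. Choose one such block for this item, and call it the *sponsor* of $G$.

All blocks with the same sponsor form one *group*. A block met by no shared item is a group by itself. For a group $\Gamma$, let $A_\Gamma$ be the largest size of a shared item $j$ with $E_j\cap\Gamma\neq\emptyset$, or 0 if there is none.

An item with $E_j\cap\Gamma\ne\emptyset$ and $s_j>A_\Gamma$ is *private* to $\Gamma$. It is not shared, so $E_j\subseteq\Gamma$. The group is *steep* if it has a cache of memory at least $2A_\Gamma$, and *flat* otherwise.

**Step 2: pools.** Divide each flat group into *pools*, writing $A=A_\Gamma$. A pool $\Pi$ has a threshold $\tau_\Pi$ and total memory $c(\Pi)$. A nonprivate item is *big* for $\Pi$ if its size exceeds $\tau_\Pi$, and *small* otherwise. Big items will occupy *slots*, each holding one item no larger than the slot.

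- For each $c\le A$, the caches of memory $c$ form a *short pool*. Its threshold is $c/2$, and each cache has one slot of size $c$.
- The caches with $A<c_i<2A$ form the *tall pool*, with threshold $A/2$. Place the private items in distinct caches of this pool in which they fit, minimizing the total memory of the caches used. Every cache of the pool has a slot of size $c_i/2$. A cache without a private item has two more slots, of sizes $A$ and $c_i/3$.

Let $\ell(\Pi)$ be the size of the private items placed in $\Pi$. A tall pool with fewer than $1/\varepsilon$ caches is *exceptional*.

**Step 3: the linear program.** A fractional assignment is *proper* at cache $i$ if it uses only items of size at most $c_i$, has load at most $c_i$, and includes at most one unit of items larger than $c_i/2$.

For every unplaced item $j$, use a variable $x_{ji}\ge0$ for each cache $i\in E_j$ in a steep group, and a variable $x_{j\Pi}\ge0$ for each pool meeting $E_j$. Require that every item is fully assigned, that $x$ is proper at each cache of a steep group, and that each pool satisfies

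$$
\begin{aligned}
\textstyle\sum_{j:s_j\ge\sigma}x_{j\Pi}&\le\#\{\text{slots of }\Pi\text{ of size}\ge\sigma\} &&\text{for all item sizes }\sigma>\tau_\Pi,\\
\textstyle\ell(\Pi)+\sum_js_jx_{j\Pi}&\le c(\Pi).
\end{aligned}
$$

Round the nonprivate items by Lemma 2, taking the pools and the steep groups as bins. Private items stay with their groups.

**Step 4: eviction.** Remove small items from each pool, one at a time, until its total volume is at most $c(\Pi)$ or no small item remains. Spread the items evicted from a group fractionally and evenly over those caches of its sponsor that lie outside exceptional pools.

If the sponsor lies in a steep group, these items join that group. Round all other evicted items to pools by Lemma 2.

**Step 5: packing.** In each pool, match the big items to slots. Then insert the small items one at a time, each into a cache with the least ratio of load to memory. A largest item received in Step 4, if there is one, goes last.

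In each steep group, set aside a largest nonprivate item received in Step 3, if there is one. Pack the other items by the following lemma, using memories $(1+\varepsilon)c_i$. Add the item set aside to the largest cache singled out by the lemma.

**Lemma 6.** *If a set of items has a proper fractional assignment to a set of caches, then, ignoring distances, we can place them in polynomial time with loads at most $3c_i/2$. Moreover, one largest cache has load at most its memory.*

*Proof.* See Appendix B. ∎

### 4.2 Analysis

We begin with the properties of the sponsors.

**Lemma 7.** *Sponsors exist, and different groups have disjoint sponsors. If $\Gamma$ has sponsor $P$, then:*

*(a) $P$ has at least $K$ caches, each of memory at least $A_\Gamma$;*

*(b) the group $\Gamma'$ containing $P$ has $A_{\Gamma'}\ge A_\Gamma$;*

*(c) $\Gamma\cup P$ has diameter at most $(12K+4)L$.*

*A group without a sponsor has diameter at most $4KL$.*

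*Proof.* Let $j$ be shared. Consider the moment when exactly the caches of memory at least $s_j$ have been processed. The caches of $E_j$ are pairwise adjacent. If none had been removed by then, they would lie in one component and would end in one block. So one of them lies in a block that has already been removed. That block has at least $K$ caches, all of memory at least $s_j$.

Different groups have different blocks as sponsors, by definition. The sponsor $P$ was chosen for some shared item of size $A_\Gamma$, and the set $E_j$ of this item meets $P$. This gives (a) and (b).

In a removed block, every cache is within $K-1$ hops of the cache inserted last. The other blocks are connected and have fewer than $K$ caches. Thus every block has diameter at most $4KL$. Each block of $\Gamma$ contains a cache within $2L$ of $P$, which gives (c). ∎

The next lemma shows that the slots are generous enough for OPT, yet fit within blowup 3/2.

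**Lemma 8.** *Steps 2 and 3 succeed. A cache in a pool, holding its private item if any and big items in its slots, has load at most $3c_i/2$.*

*Proof.* OPT is proper at every cache and satisfies the volume constraints. It also satisfies the slot constraints of short pools. Consider a tall pool, where $A<c_i<2A$.

OPT places the private items in distinct caches of this pool, so Step 2 succeeds. A cache that holds a private item in OPT has less than $c_i-A$ memory left. This is less than both $A$ and $c_i/2$. The cache therefore holds at most one big item, and that item fits the slot of size $c_i/2$.

Any other cache holds at most three big items, since each exceeds $A/2$. The largest has size at most $A$, the second at most $c_i/2$, and the third at most $c_i/3$. So the big items of OPT fit the slots defined by OPT's own placement of private items.

The sets of caches that can be perfectly matched with the private items are the bases of a transversal matroid. By the greedy characterization of minimum-weight bases, the set chosen in Step 2 uses, for every $\sigma$, the fewest possible caches of memory at least $\sigma$. Hence for every $\sigma$ we have at least as many slots of size at least $\sigma$ as OPT's placement gives. The linear program is feasible.

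The load bound is clear for short pools and for caches with a private item. Consider any other cache. If $c_i/3\le A/2$, its third slot cannot hold a big item, and its load is at most $A+c_i/2$. Otherwise $A<2c_i/3$, and its load is at most
$$\left(\tfrac23+\tfrac12+\tfrac13\right)c_i=\tfrac32c_i.\qquad∎$$

**Lemma 9.** *The fractional spreading in Step 4 adds at most $\varepsilon c_i$ to each cache $i$. Every item sent there has size at most $c_i/2$, and is small for the pool of $i$ if $i$ lies in a pool.*

*Proof.* Consider a flat group with $A=A_\Gamma$. By Lemma 2, a short pool of caches of memory $c$ exceeds its volume constraint by at most $c$. It therefore evicts at most $3c/2$. Similarly, the tall pool evicts at most $3A/2$. Memories are powers of $1+\varepsilon$, so the group evicts at most
$$\frac{3A}{2}\left(1+\frac{1+\varepsilon}{\varepsilon}\right)\le\frac{3A}{\varepsilon}.$$

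The sponsor lies in one group, so it meets at most one exceptional pool. It has at least $K-1/\varepsilon\ge3/\varepsilon^2$ other caches, and each receives at most $\varepsilon A\le\varepsilon c_i$. Sponsors are disjoint, so no cache receives items from two groups. Evicted items have size at most $A/2$, and the remaining claims follow from Lemma 7(a) and (b). ∎

**Theorem 2.** *For every fixed $\varepsilon>0$, Equal-Latency has an $(O(\varepsilon^{-2}),\,3/2+\varepsilon)$-algorithm.*

*Proof.* We bound the loads in pools, then the loads in steep groups, and then the latency.

*Pools.* The slot constraints have integer right-hand sides, so Lemma 2 preserves them. Matching big items to slots in decreasing order of size therefore succeeds. By Lemma 8, the resulting loads are at most $3c_i/2$.

Immediately after eviction, a short pool has volume at most $c(\Pi)$, since its big items alone cannot exceed this. A nonexceptional tall pool has volume at most $c(\Pi)+A_\Gamma\le(1+\varepsilon)c(\Pi)$. By Lemmas 9 and 2, these pools end Step 4 with volume at most $(1+2\varepsilon)c(\Pi)$, apart from the small item inserted last. An exceptional pool receives nothing, and either has no small items or has volume at most $c(\Pi)$.

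In every case, a small item enters a cache of load at most $(1+2\varepsilon)c_i$. Since $\tau_\Pi\le c_i/2$, all loads are at most $(3/2+2\varepsilon)c_i$.

*Steep groups.* List the fractional pieces of nonprivate items that $x$ assigns to the group in decreasing order of item size. Consider the nonprivate items received in Step 3, other than the one set aside. By Lemma 2, the $k$-th largest of them is no larger than any item in the $k$-th unit of the list. Let it take the places of those pieces. The assignment remains proper, with the private items placed as in $x$.

By Lemma 9, the assignment is still proper for memories $(1+\varepsilon)c_i$ after the evicted items arrive. Lemma 6 therefore applies. The item set aside has size at most $A_\Gamma$, which is at most half the memory of a largest cache. All loads are at most $\frac32(1+\varepsilon)c_i$.

*Latency.* Item $j$ ends in a group meeting $E_j$, or in the group containing the sponsor of such a group. By Lemma 7, its latency is at most $(24K+9)L$.

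With respect to the original memories, the blowup is at most $(1+\varepsilon)(3/2+2\varepsilon)\le3/2+5\varepsilon$. Apply Lemma 1 and rescale $\varepsilon$. ∎

## 5 The Lower Bound

When pages may travel far, nearby gadgets can exchange their contents, so we separate the gadgets by long paths. An empty cache moves along a path as the pages shift the other way. Memories grow slowly along the path and then drop by half, which turns one empty cache into two. With blowup below 3/2, long moves cannot create any other gain.

### 5.1 Construction

We reduce from satisfiability with every literal in at most two clauses, which is NP-complete [19]. Fix $1\le\beta<3/2$ and an integer $q>1/(3/2-\beta)$. Let $M\ge3$ be a parameter.

Take a vertex for each variable, literal and clause. Draw arcs from each variable to its two literals, and from each literal to its clauses. Replace each arc by an undirected path of unit-length edges, whose internal nodes form $q+2$ *stretches* of $M$ nodes each. Every internal node has a cache. From tail to head, the memories in the stretches are
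$$q,\ q+1,\ \dots,\ 2q,\ q.$$

Every internal node also has an item. Its size is the smaller of the memories at that node and the preceding node, and is $q$ at the first node of the path. Each variable vertex has a cache of memory $q$ and no item. Each clause vertex has an item of size $q$ and no cache. All latency bounds are 3. This is an instance of Equal-Latency.

For Equal-Memory, replace each cache of memory $c<2q$ by a cache of memory $2q$, together with a filler item of size $2q-c$ and latency bound 0. A filler cannot move. Below we ignore fillers and refer to $c$ as the memory of the cache.

In both versions, the choice of $q$ ensures that under blowup $\beta$,

$$\text{a cache of memory } c \text{ has load less than } c+q-1. \tag{1}$$

### 5.2 Analysis

**Lemma 10.** *If the formula is satisfiable, the instance is feasible.*

*Proof.* To *activate* an arc, move its first item to an empty cache near its tail. Move every other item in the first $q+1$ stretches back by one node. Put the first two items of the last stretch into the vacated cache of memory $2q$, and move the remaining items back by two nodes. All items fit, and the last two caches of the path become empty.

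Activate the arc from each variable to its true literal, using the cache at the variable. Activate the at most two arcs leaving each true literal, using the two caches just emptied. Every clause vertex now has an adjacent empty cache for its item. No item moves more than 3. ∎

**Lemma 11.** *If some placement satisfies (1) and has all latencies below $M$, the formula is satisfiable.*

*Proof.* Keep only a nearest copy of each item. On each path, call the edge between the last two stretches the *junction*. Deleting the junctions leaves one *region* for each variable, literal and clause.

A cache that holds an item of its own region holds nothing else. Indeed, if its memory is $c$, every item of its region at distance below $M$ has size at least $c-1$. Any second item has size at least $q$, which would contradict (1).

If an item is stored outside its region, then the item and the cache lie in the two stretches beside one junction. Items on the tail side have size at least $2q-1$, so by (1) they cannot use the caches of memory $q$ on the head side. Items on the head side can use the caches of memory $2q$, with at most two items per cache.

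Let $f_e$ be the number of caches on arc $e$ that hold an item from across the junction. The region of a vertex $a$ exports at most $2\sum_{e\text{ into }a}f_e$ items. Its other items occupy distinct caches, and $\sum_{e\text{ out of }a}f_e$ of its caches are unavailable to them. Hence
$$\sum_{e\text{ out of }a}f_e\ \le\ 2\sum_{e\text{ into }a}f_e+b_a,$$
where $b_a$ is the number of caches minus the number of items in the region. It equals 1 for a variable, 0 for a literal, and $-1$ for a clause.

Call a literal true if its incoming arc has $f_e>0$. The inequality for a variable shows that at most one of its literals is true. The inequality for a clause gives an incoming arc with $f_e>0$. The inequality for the tail of that arc shows that this literal is true. ∎

**Theorem 3.** *Fix $\beta<3/2$ and $\gamma>0$. Unless P = NP, neither Equal-Memory nor Equal-Latency has an $(n^{1-\gamma},\beta)$-algorithm.*

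*Proof.* We may assume $\beta\ge1$ and $\gamma<1$. For a formula of length $m$, take $M=m^{\lceil2/\gamma\rceil}$. Then $n=O(mM)$, so $3n^{1-\gamma}<M$ for large $m$. By Lemmas 10 and 11, the formula is satisfiable exactly when the algorithm returns, within its time bound, a placement meeting its guarantees. ∎

## 6 Extensions

### 6.1 Latency Below the Threshold

The exponent in Theorem 3 is best possible. For item $j$, join caches at distance at most $2L_j$, and allow $j$ to use the whole component containing $B_j$. This increases its latency by a factor of $O(n)$.

For Equal-Latency these components are disjoint, and each is an instance of makespan scheduling on related machines. For Equal-Memory any two of them are nested or disjoint, which gives scheduling on identical machines with nested assignment restrictions. Both scheduling problems have polynomial-time approximation schemes [10, 15]. Hence both of our problems have an $(O(n),\beta)$-algorithm for every fixed $\beta>1$.

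### 6.2 Unequal Memories with Unequal Latency Bounds

Consider makespan scheduling on unrelated machines with processing times $p_{ij}\in\{a,b,\infty\}$. Bamas et al. [2] show that beating ratio 2 for two-valued makespan is equivalent to finding a constant approximation for the two-valued Santa Claus problem. To our knowledge, both questions are open.

**Theorem 4.** *Let $\alpha\ge1$ and $1\le\beta<2$ be constants. An $(\alpha,\beta)$-algorithm for arbitrary memories and latency bounds gives a $\beta$-approximation for makespan with processing times in $\{a,b,\infty\}$, where $b\ge2a>0$.*

*Proof.* Fix a target makespan $T$ and an integer $M>\alpha$. Choose $b=\sigma_0>\dots>\sigma_h=a$ with $\sigma_{k+1}>\beta\sigma_k/2$ and $h=O(\log(b/a))$.

Each machine is a cache of memory $T$. Each job is a vertex with an item of size $b$ and latency bound 1. For every finite $p_{ij}$, join job $j$ to machine $i$ by a path made of stretches of $M^2$ caches each. The first two stretches have memory $b$. If $p_{ij}=a$, stretches of memories $\sigma_1,\dots,\sigma_h$ follow.

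The edge between the first two stretches is the *gate*, and has length $M$. If $p_{ij}=b$, the edge into the machine also has length $M$. All other edges have length 1. Every path cache has an item, whose latency bound is the length of the next edge. Its size is the memory of the next path cache, or $p_{ij}$ for the last item.

A schedule of makespan $T$ gives a feasible placement, by shifting the items forward along the path chosen for each job.

Conversely, take a placement with latency factor $\alpha$ and blowup $\beta$, and keep only a nearest copy of each item. Items with bound 1 cross no long edge. Items with bound $M$ have size $b$ and move less than $M^2$. So every item that can reach a path cache of memory $c$ has size greater than $\beta c/2$, and each path cache holds at most one item.

A job vertex and its first stretches have one more item than caches. Some item therefore crosses a gate into a second stretch. Assign the job to the machine at the end of one such path.

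Suppose machine $i$ receives $k_b$ jobs of time $b$ and $k_a$ jobs of time $a$. Consider the parts beyond the gates of its paths with $p_{ij}=b$. Their items, together with the arrivals through the gates, outnumber their caches by at least $k_b$. Apart from the machine, the only other caches these items can reach have memory $a$, and $\beta a<b$. So the machine holds at least $k_b$ of them.

The same count applies to the paths with $p_{ij}=a$, whose items beyond the gates cross no long edge. The machine holds at least $k_a$ of these items, each of size at least $a$. Thus $k_aa+k_bb\le\beta T$. Trying all polynomially many possible makespans completes the proof. ∎

## 7 Open Problems

Our latency factors grow as the blowup approaches 3/2. It would be interesting to know whether blowup exactly 3/2 allows an absolute constant. When memories and latency bounds are both equal, our algorithms apply but our lower bound does not, and the threshold may be smaller. When both vary, the threshold lies between 3/2 and 2. Finally, we do not know how the threshold changes if each cache may serve only a bounded number of users, or if the algorithm must also choose which $k$ caches to open.

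## A Proofs for Section 2

### A.1 Lemma 1

For each page, scan its users in order of nondecreasing latency bound. Keep $u$ unless a user $v$ already kept for this page has $d(u,v)\le L_u+L_v$. Give each kept user its own page of the same size.

Kept users of one page have disjoint balls, so a feasible placement serves them with different copies. The new instance is therefore feasible. A discarded user $u$ is within $2L_u$ of a kept user $v$ of the same page with $L_v\le L_u$. The copy that serves $v$ is within $(\alpha+2)L_u$ of $u$. ∎

### A.2 Lemma 2

In each bin, list the fractional pieces in order of nonincreasing item size. Cut the list into consecutive portions of one unit each, the last possibly smaller. This is a fractional matching of items to portions that covers every item. Its support contains an integral matching that covers every item.

Items of size at least $\sigma$ occur only in the first $\lceil\sum_{j:s_j\ge\sigma}x_{jb}\rceil$ portions of bin $b$, which proves the first claim. Removing a largest item lowers every positive count by one, so the ceilings can be dropped. Integrating the resulting inequalities over $\sigma>0$ bounds the total size. ∎

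## B Proofs for Section 4

### B.1 Lemma 6

We use induction on the number of caches. A single cache holds all the items within its memory. Otherwise, let $i$ be a smallest cache. If some item has size in $(c_i/2,c_i]$, put a largest such item $a$ into $i$. Then add items of size at most $c_i/2$ until the load reaches $c_i$ or none remain. The load is at most $3c_i/2$.

It suffices to show that the remaining items have a proper assignment to the remaining caches. Start from a proper assignment $x$, and first consider only the items larger than $c_i/2$. If $a$ does not exist, none of them uses cache $i$. Otherwise, cache $i$ holds at most $1-x_{ai}$ units of such items other than $a$, and none is larger than $a$. Move these pieces to the places that $a$ occupied in other caches. The assignment remains proper there.

If any item of size at most $c_i/2$ remains, then cache $i$ has load at least $c_i$. The total remaining size is therefore at most the total remaining memory. Such items are at most half the memory of every remaining cache, so they can be distributed fractionally over the unused space. ∎
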